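\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\ed}{\stackrel{d}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\cp}{cap}

\begin{document}

\begin{center}
{\bf\large Exact Sampling Distributions of Optimal Portfolio Weights and Characteristics\\
for Conditionally Matrix-Normal Returns}
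\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The sample efficient frontier and the portfolios on it are functions of five estimated quantities. Bodnar, Dette, Parolya and Thors\'en found a joint stochastic representation of these quantities for independent normal returns with more observations $n$ than assets $p$. We give an exact joint representation for all $n\ge3$ and $p\ge2$ when the returns are matrix normal conditionally on arbitrary factors and on an arbitrary positive definite temporal covariance matrix. This class contains independent multivariate $t$ and generalised hyperbolic returns, common stochastic volatility and common serial correlation. For $p\ge n$ the Moore--Penrose inverse is used, and the cross-sectional matrix may be any positive definite matrix. The representation replaces the data matrix by a few random directions, each selected by an explicit acceptance rule. We show that the mean number of trials stays bounded if $p/n$ tends to a positive constant other than one, the numbers of factors and of linear combinations of weights are fixed, and the relevant covariance matrix has a limiting spectral law on $(0,\infty)$. An exact draw then uses $O(n)$ random variables on average, and no moment condition is required. We also show that no exact description can depend on the temporal covariance matrix through fewer than $n-1$ continuous parameters when $p<n$.
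\end{abstract}

\section{Introduction}

Consider $p$ assets whose returns have mean vector $\mu$ and covariance matrix $\Sigma$. Mean--variance analysis uses these parameters only through
\begin{equation}\label{five}
V_{GMV}=\frac1{\one^\top\Sigma^{-1}\one},\quad
w_{GMV}=V_{GMV}\Sigma^{-1}\one,\quad
R_{GMV}=\mu^\top w_{GMV},\quad
s=\mu^\top Q\mu,\quad
v=\frac{Q\mu}{s},
\end{equation}
where $Q=\Sigma^{-1}-V_{GMV}\Sigma^{-1}\one\one^\top\Sigma^{-1}$. The first three are the variance, the weights and the mean of the global minimum variance (GMV) portfolio. The number $s$ fixes the opening of the efficient parabola, and one moves along the parabola by adding multiples of the zero-cost portfolio $v$.

Given returns $x_1,\dots,x_n$, let
\[
\hat\mu=\frac1n\sum_{i=1}^n x_i,\qquad
\hat\Sigma=\frac1{n-1}\sum_{i=1}^n(x_i-\hat\mu)(x_i-\hat\mu)^\top .
\]
Substitution in \eqref{five} gives $\hat V_{GMV}$, $\hat w_{GMV}$, $\hat R_{GMV}$, $\hat s$ and $\hat v$. If $p\ge n$, the Moore--Penrose inverse $\hat\Sigma^+$ takes the place of $\hat\Sigma^{-1}$. For a $k\times p$ matrix $L$ we write $\hat\theta=L\hat w_{GMV}$ and $\hat\eta=L\hat v$.

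For independent normal returns and $n>p$, the law of the estimated weights was studied by Okhrin and Schmid \cite{OS}, and that of the estimated frontier by Kan and Smith \cite{KS}. Bodnar, Dette, Parolya and Thors\'en \cite[Theorem 2.1 and its corrigendum]{BDPT} represented $(\hat V_{GMV},\hat R_{GMV},\hat\theta,\hat s,\hat\eta)$ jointly by $3k+5$ standard random variables. Kan, Lassance and Wang \cite{KLW} gave a simpler representation for the complete weight vectors. These results rest on Wishart theory and on the independence of $\hat\mu$ and $\hat\Sigma$. Wishart theory still applies when one random scale or one random shift is shared by the whole sample \cite{BG,BMPa}. It does not apply to independent $t$-distributed returns, for which \cite[Section 5]{BDPT} has to generate and invert a large matrix in every replication.

Other work on non-normal returns concerns limits or expectations. El Karoui \cite{EK} obtained first-order limits for elliptical and serially correlated data, and Kan and Lassance \cite{KL} analysed out-of-sample performance under fat tails. Consistent estimators of the frontier are given in \cite{BHOP}, and a central limit theorem for resolvent bilinear forms of elliptical samples in \cite{YZ}. For $p\ge n$ and normal data, stochastic representations are available when $\Sigma$ is itself singular with rank below $n$ \cite{BMPo}. For a general positive definite $\Sigma$, the literature offers the density of the whole matrix $\hat\Sigma^+$ \cite{BO}, bounds on moments \cite{IvR,AM} and first-order limits \cite{BP}. The first two moments for $\Sigma=I$ are in \cite{CF}.

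Our contribution is an exact joint representation of the five estimators that needs neither normality, nor independence, nor $n>p$. Throughout, $n\ge3$, $p\ge2$, and the $n\times p$ matrix $X$ with rows $x_i^\top$ satisfies
\begin{equation}\label{model}
X=\one_n\mu^\top+\Phi\Gamma^\top+\Lambda^{1/2}Z\Sigma^{1/2}.
\end{equation}
Here $\mu$, the $p\times r$ matrix $\Gamma$ and the positive definite matrix $\Sigma$ are deterministic, and $Z$ has independent standard normal entries. The $n\times r$ factor matrix $\Phi$ and the positive definite $n\times n$ matrix $\Lambda$ have an arbitrary joint law and are independent of $Z$. The quantities \eqref{five} are always computed from the pair $(\mu,\Sigma)$ in \eqref{model}. They have their usual meaning if $r=0$ and $\Ex\Lambda_{ii}=1$.

The setting of \cite{BDPT,KLW} is $r=0$, $\Lambda=I$, $n>p$. A diagonal $\Lambda$ gives all normal scale mixtures, among them the multivariate $t$ laws, as well as common stochastic volatility. Taking $\Phi=\Lambda\one_n$ adds skewness of the generalised hyperbolic type, and a Toeplitz $\Lambda$ gives serial correlation of any range. Models in which past shocks drive the volatility, such as CCC-GARCH, are not covered.

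The proofs write the estimators as outputs of a least squares problem with several responses, in the spirit of Britten-Jones \cite{BJ}. The random subspace in that problem is then replaced by a random circular cone, one response at a time. This replacement is suggested by Gordon's comparison method \cite{Go,TOH} and by conic integral geometry \cite{ALMT}. Comparison theorems bound the law of an optimal value; see \cite{MCG} for matrix variables. We instead compute the change of measure, by the Jacobian argument that underlies the Crofton and Steiner formulas \cite{SW}. Revealing a random matrix a few directions at a time is also the principle of Lu's method \cite{Lu}, which simulates finitely many matrix--vector products exactly.

The main obstacle is that the five estimators involve several responses at once. After one response has been treated, the rest of the subspace is no longer uniformly distributed. We show that after $j$ responses its law is tilted by exactly the $j$th power of a determinant. This makes all later acceptance probabilities explicit, and it allows us to keep them bounded away from zero in high dimensions.

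Section 2 states the joint representation and Section 3 applies it to efficient portfolios. Section 4 studies its size in high dimensions, and Section 5 concludes. All proofs are in the appendix.

\section{Exact joint distribution of $\hat V_{GMV}$, $\hat w_{GMV}$, $\hat R_{GMV}$, $\hat s$ and $\hat v$}

\subsection{The random elements of the representation}

For a symmetric matrix $A$, let $\sigma_i(A)$ be the coefficient of $z^i$ in $\det(I+zA)$. With $\CT$ denoting the constant term of a Laurent polynomial in $z_1,\dots,z_j$, define
\begin{align}
P_{j,\ell}(A)&=\frac{2^j}{(2j)!}\,\CT\Big[\prod_{i=1}^j z_i^{-\ell}\det(I+z_iA)\prod_{i\ne i'}(1-z_i/z_{i'})^2\Big],\label{P}\\
J_j(\nu)&=\frac{2^j}{(2j)!\,(2\pi)^j}\int_{[-\pi,\pi]^j}\prod_{i=1}^j e^{-\nu(1-\cos\vartheta_i)}\prod_{i<i'}\big|e^{\mathrm i\vartheta_i}-e^{\mathrm i\vartheta_{i'}}\big|^4\,d\vartheta .\label{J}
\end{align}
Thus $P_{j,\ell}$ is a polynomial in the $\sigma_i$ with $|i-\ell|\le2(j-1)$, whose coefficients depend only on $j$. For example,
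\[
P_{1,\ell}=\sigma_\ell,\qquad
P_{2,\ell}=\sigma_\ell^2-\tfrac43\sigma_{\ell-1}\sigma_{\ell+1}+\tfrac13\sigma_{\ell-2}\sigma_{\ell+2}.
\]
Likewise, $J_j(\nu)$ is a fixed polynomial in the scaled modified Bessel functions $e^{-\nu}I_i(\nu)$. Empty determinants and empty products equal one.

\paragraph{One step.}
Let $\cH$ be a Euclidean space of dimension $d=\ell+q$ with $\ell,q\ge1$. Let $A$ be positive definite on $\cH$, let $y\in\cH\setminus\{0\}$, and let $j\ge0$ be an integer. For a unit vector $z$, let $x$ solve
\begin{equation}\label{cone}
\max\big\{y^\top x-\tfrac12x^\top Ax:\ z^\top x\ge\sqrt{q/d}\,\|x\|\big\}.
\end{equation}
Call $z$ \emph{admissible} if $x\ne0$ and $Ax\ne y$. In that case $x=au$ and $y-Ax=bf$, where $a,b>0$ and $u,f$ are orthonormal. Let $\Pi'$ be the orthogonal projector onto $\cH'=\{u,f\}^\perp$, and put
\begin{equation}\label{red}
\alpha=u^\top Au,\qquad t=\frac ab\sqrt{\frac\ell q},\qquad
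A'=\Pi'\Big(A-\frac{Auu^\top A}{\alpha}\Big)\Big|_{\cH'} .
\end{equation}
The operator $A'$ is positive definite on $\cH'$. Set
\begin{equation}\label{psi}
\psi_j(z)=\frac{t^{\ell-1}\,\alpha^j\,P_{j+1,\ell-1}(A')}{\sigma_\ell(A)^j\,\det(I+tA')}
\end{equation}
for admissible $z$, and $\psi_j(z)=0$ otherwise. Let $t_*>0$ solve $\tr[t_*A(I+t_*A)^{-1}]=\ell$, and define
\[
\nu=\tr[t_*A(I+t_*A)^{-2}],\qquad
\varpi=\frac{t_*^\ell\sigma_\ell(A)}{\det(I+t_*A)},\qquad
\bar\psi_j=\begin{cases}\min\{1,\ \varpi^{-j}J_{j+1}(\nu-\frac32)\},&\nu>\frac32,\\[2pt] 1,&\nu\le\frac32.\end{cases}
\]
A \emph{trial} consists of a uniform unit vector $z\in\cH$ and an independent uniform variable $\xi\in(0,1)$. A \emph{step of index $j$} repeats independent trials until $\xi\bar\psi_j<\psi_j(z)$, and returns the pair $(u,f)$ of that trial. It ends almost surely by Lemma \ref{step}.

\paragraph{The construction $\cC(S,q,Y)$.}
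The input is a positive definite $d\times d$ matrix $S$, an integer $0\le q<d$ and a $d\times m$ matrix $Y$. Start from $\cH_0=\R^d$, $A_0=S^{-1}$ and $Y_0=S^{-1/2}Y$, and write $\ell_j=d-q-j$, $q_j=q-j$.
\begin{enumerate}[(a)]
\item For $j=0,1,\dots$, stop if $Y_j=0$ or $\ell_jq_j=0$. Otherwise perform a step of index $j$ for $(\cH_j,A_j,\ell_j,q_j)$, with $y$ the first nonzero column of $Y_j$, and set
\[
\cH_{j+1}=\cH',\qquad A_{j+1}=A',\qquad Y_{j+1}=\Pi'\big(Y_j-A_juu^\top Y_j/\alpha\big).
\]
The column that was used becomes zero, so there are at most $m$ steps.
\item Let the columns of $H$ be the returned vectors $u$, together with a basis of the final $\cH_j$ if the final $q_j$ is zero. Put
\[
U=H(H^\top A_0H)^{-1}H^\top Y_0,\qquad E=U^\top A_0U,\qquad F=Y_0-A_0U,
\]
with $U=0$ if $H$ is empty.
\item Write $F^\top F=C^\top C$, where $C$ has $\rho=\rank F$ rows. Independently draw a uniform $q\times\rho$ matrix $O$ with orthonormal columns and a Wishart matrix $W\sim\mathcal W_\rho(d-q+\rho,I)$. Put $B=OW^{-1/2}C$.
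\end{enumerate}
The output $\cC(S,q,Y)$ is the pair $(E,B)$, of sizes $m\times m$ and $q\times m$. Random inputs are drawn first, and the construction then uses fresh randomness. Lemma \ref{reg} in the appendix shows that $(E,B)$ has the law of the residual cross-product matrix and the coefficient matrix in a regression of $Y$ on $q$ independent $\mathcal N_d(0,S)$ columns.

\subsection{Fewer assets than observations}

Let $h=\rank(\one_p,\mu,\Gamma)-1\le r+1$. Choose a $p\times(p-1)$ matrix $T=(T_1,T_2)$, where $T_1$ has $h$ columns, such that
\[
T^\top\one_p=0,\qquad T^\top\Sigma T=I,\qquad T_2^\top(\mu,\Gamma)=0 .
\]
We write $\be_i$ for the coordinate vectors.

\begin{theorem}\label{main}
Assume \eqref{model} with $p<n$. Let $(z_0,Z_1)$ be an $n\times(1+h)$ standard normal matrix independent of $(\Phi,\Lambda)$. With $D=\one_n\mu^\top+\Phi\Gamma^\top$, put
\[
Y=\big(Dw_{GMV}+\sqrt{V_{GMV}}\,\Lambda^{1/2}z_0,\ -\one_n,\ DT_1+\Lambda^{1/2}Z_1\big),\qquad
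(E,B)=\cC(\Lambda,p-1-h,Y),
\]
and
\[
\Omega=E^{-1},\qquad
\Omega^*=\Omega-\frac{\Omega\be_1\be_1^\top\Omega}{\Omega_{11}},\qquad
\Psi=(w_{GMV},0,T_1)-T_2B .
\]
Then the following equalities in distribution hold jointly:
\begin{enumerate}[(i)]
\item $\hat V_{GMV}\ed 1/\{(n-1)\Omega_{11}\}$;
\item $\hat R_{GMV}\ed\Omega_{12}/\Omega_{11}$;
\item $\hat w_{GMV}\ed\Psi\Omega\be_1/\Omega_{11}$;
\item $\hat s\ed(n-1)(\Omega^*_{22}-1/n)$;
\item $\hat v\ed\Psi\Omega^*\be_2/(\Omega^*_{22}-1/n)$.
\end{enumerate}
\end{theorem}

Multiplying (iii) and (v) by $L$ gives $\hat\theta$ and $\hat\eta$, with no rank condition on $L$. Without factors there are at most three steps, and $E$ is at most $3\times3$, whatever the number of assets. This includes independent multivariate $t$ returns with any degrees of freedom.

For $r=0$ and $\Lambda=I$, Theorem \ref{main} describes the same law as \cite{BDPT,KLW}, whose formulas are shorter and remain preferable in that case. One may ask whether those formulas could be extended to general $\Lambda$ by adding a few constants, such as a kurtosis or an effective sample size. This is impossible even for $\hat V_{GMV}$ alone.

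\begin{proposition}\label{lower}
Fix $p<n$, $\mu$ and $\Sigma$. Let $r=0$ and let $\Lambda$ range over the deterministic positive definite matrices. If the law of $\hat V_{GMV}$ depends on $\Lambda$ only through a continuous function of $\Lambda$ with values in $\R^N$, then $N\ge n-1$.
\end{proposition}

\subsection{At least as many assets as observations}

For $p\ge n$ the matrices $\Lambda$ and $\Sigma$ exchange their roles. Given $(\Phi,\Lambda)$, now let $h=\rank(\one_n,\Lambda\one_n,\Phi)-1\le r+1$. Choose an $n\times(n-1)$ matrix $T=(T_1,T_2)$, where $T_1$ has $h$ columns, such that
\[
T^\top\one_n=0,\qquad T^\top\Lambda T=I,\qquad T_2^\top(\Lambda\one_n,\Phi)=0 .
\]

\begin{theorem}\label{sing}
Assume \eqref{model} with $p\ge n$, and let $L$ be any $k\times p$ matrix. Let $Z_1$ be a $p\times(h+1)$ standard normal matrix, drawn after $(\Phi,\Lambda)$. With $T_0=(T_1,\one_n/n)$, put
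\[
(Y_*,\mu_*)=(\mu\one_n^\top+\Gamma\Phi^\top)T_0+\Sigma^{1/2}Z_1(T_0^\top\Lambda T_0)^{1/2},
\]
where $\mu_*$ is the last column, and let $(E,B)=\cC\big(\Sigma,n-1-h,(Y_*,L^\top,\mu_*,\one_p)\big)$. Partition $E$ into blocks $E_{ij}$, and $B$ into $(B_1,B_2)$, after the first $h$ indices. Define the $n\times(k+2)$ matrix
\[
(K_L,k_\mu,k_1)=(T_1-T_2B_1)E_{11}^{-1}E_{12}+T_2B_2,
\]
where the first term is absent if $h=0$, and let $k_\perp=k_\mu-k_1k_1^\top k_\mu/\|k_1\|^2$. Then, jointly,
\[
\hat V_{GMV}\ed\frac1{(n-1)\|k_1\|^2},\quad
\hat R_{GMV}\ed\frac{k_\mu^\top k_1}{\|k_1\|^2},\quad
\hat\theta\ed\frac{K_L^\top k_1}{\|k_1\|^2},\quad
\hat s\ed(n-1)\|k_\perp\|^2,\quad
\hat\eta\ed\frac{K_L^\top k_\perp}{\|k_\perp\|^2}.
\]
\end{theorem}

Here there are at most $h+k+2$ steps. The choice $L=I$ is allowed, but the representation is economical only for small $k$.

\section{Exact distribution of optimal portfolio weights}

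Efficient portfolios have the form $w_g=w_{GMV}+g(R_{GMV},V_{GMV},s)\,v$. Table 1 of \cite{BDPT} lists the functions $g$ of the expected utility, tangency, minimum value-at-risk and other portfolios. The plug-in estimator is
\[
\hat w_g=\hat w_{GMV}+\hat g\,\hat v,\qquad \hat g=g(\hat R_{GMV},\hat V_{GMV},\hat s),
\]
where $g$ is measurable and we assume that $\hat g$ is almost surely defined. Theorems \ref{main} and \ref{sing} therefore give the joint law of $L\hat w_g$ and of all in-sample characteristics, for any collection of functions $g$.

In the model without factors, the costly part of the representation can be freed from $(\mu,\Sigma)$.

\begin{theorem}\label{weights}
Assume \eqref{model} with $r=0$, $3\le p<n$ and $s>0$. Let $\Lambda$, $z_1,z_2\sim\mathcal N_n(0,I)$ and $\zeta\sim\mathcal N_p(0,Q-svv^\top)$ be independent, and let
\[
(E_0,B_0)=\cC\big(\Lambda,p-2,(\Lambda^{1/2}z_1,-\one_n,\Lambda^{1/2}z_2)\big),\qquad G_0=B_0^\top B_0 .
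\]
Put $\Theta=E_0^{-1}$, $a=\Theta\be_1/\Theta_{11}$, $\Theta^*=\Theta-\Theta_{11}aa^\top$ and $b=(0,1,\sqrt s)^\top$. Then, jointly,
\begin{gather*}
\hat V_{GMV}\ed\frac{V_{GMV}}{(n-1)\Theta_{11}},\qquad
\hat R_{GMV}\ed R_{GMV}+\sqrt{V_{GMV}}\,b^\top a,\qquad
\hat s\ed(n-1)\Big(b^\top\Theta^*b-\frac1n\Big),\\
\hat w_g\ed w_{GMV}+\sqrt s\,\chi_3\,v+\sqrt{\frac{\chi^\top G_0\chi}{\zeta^\top\Sigma\zeta}}\;\zeta,
\qquad \chi=\sqrt{V_{GMV}}\,a+\frac{(n-1)\hat g}{\hat s}\,\Theta^*b ,
\end{gather*}
where $\hat g$ and $\hat s$ in $\chi$ are computed from the first line. In the same representation,
\[
\mu^\top\hat w_g\ed R_{GMV}+\sqrt s\,\chi_3,\qquad
\hat w_g^\top\Sigma\hat w_g\ed V_{GMV}+\chi_3^2+\chi^\top G_0\chi .
\]
\end{theorem}

The symmetric $3\times3$ matrices $E_0$ and $G_0$ contain twelve numbers, and their law depends only on $n$, $p$ and the law of $\Lambda$. One stored sample of these numbers serves every $\mu$, $\Sigma$ and $g$. As in the normal case \cite{KS,KLW}, the joint law of the in-sample and out-of-sample characteristics involves $(\mu,\Sigma)$ only through $(R_{GMV},V_{GMV},s)$.

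\section{High-dimensional behaviour of the representation}

A representation by acceptance rules is useful only if acceptance is not rare. We impose the following condition.
\begin{description}
\item[(A1)] The numbers $r$ and $k$ are fixed, and $p/n\to c\in(0,\infty)\setminus\{1\}$. Let $S=\Lambda$ if $c<1$ and $S=\Sigma$ if $c>1$. Almost surely, the empirical distribution of the eigenvalues of $S$ converges weakly to a probability measure $\mathcal G$ on $(0,\infty)$.
\end{description}
The condition involves no moments and no bounds on extreme eigenvalues. For $c<1$ it places no restriction on $\mu$, $\Gamma$ or $\Sigma$. In that case its spectral part holds whenever $\Lambda$ is diagonal with entries from a fixed positive stationary ergodic sequence.

Let $c_*=\min(c,1/c)$, and define $\tau>0$ and $\delta$ by
\[
\int\frac{\tau x}{1+\tau x}\,d\mathcal G(x)=c_*,\qquad
\delta=c_*(1-c_*)\Big/\int\frac{\tau x}{(1+\tau x)^2}\,d\mathcal G(x).
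\]
By Jensen's inequality $1\le\delta<\infty$, with $\delta=1$ exactly when $\mathcal G$ is a point mass.

\begin{theorem}\label{cost}
Assume \eqref{model} and (A1). The following statements hold conditionally on $(\Phi,\Lambda)$, for almost every realisation, in Theorem \ref{main} if $c<1$ and in Theorem \ref{sing} if $c>1$.
\begin{enumerate}[(i)]
\item Uniformly in the input $Y$ and in the outcomes of the earlier steps, the mean number of trials in the step of index $j$ is at most $N_j+o(1)$, where
\[
N_j=\frac{\sqrt2\;\delta^{\,j(j+1)+1/2}}{\{c_*(1-c_*)\}^{j}} .
\]
Hence an exact draw of $(\hat V_{GMV},\hat R_{GMV},\hat\theta,\hat s,\hat\eta)$ uses $O(n)$ independent normal and uniform variables on average.
\item Let $\Lambda$ be diagonal. After a single preprocessing of $(\mu,\Gamma,\Sigma,L)$, such a draw takes on average $O(n\log^2n)$ operations in exact arithmetic. In addition it requires $O(1)$ Bessel function values and the solution of $O(1)$ systems of at most two scalar equations, each of which can be evaluated in $O(n)$ operations.
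\end{enumerate}
\end{theorem}

Direct simulation needs $np$ normal variables and, with standard linear algebra, order $n^3$ operations. For $r=0$ and $c=1/2$, the limiting bound on the total number of trials is $\sqrt{2\delta}\,(1+4\delta^2+16\delta^6)$, which is about $30$ for $\delta$ near one. The constants grow quickly with $\delta$ and with the number of steps.

The bound also has a probabilistic use. Let $\mathbb P^\circ$ refer to the modified construction in which every step accepts its first direction, and which returns no value if that direction is not admissible. Its at most $m$ steps are driven by unconditioned Gaussian vectors. Here $m=r+3$ for $c<1$ and $m=r+k+3$ for $c>1$.

\begin{corollary}\label{dom}
In the setting of Theorem \ref{cost}(i), uniformly over all Borel sets $\mathcal B$,
\[
\mathbb P\{(\hat V_{GMV},\hat R_{GMV},\hat\theta,\hat s,\hat\eta)\in\mathcal B\}
\le\Big(\prod_{j=0}^{m-1}N_j+o(1)\Big)\,\mathbb P^\circ\{\text{a value in $\mathcal B$ is returned}\}.
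\]
\end{corollary}

Thus every tail bound for the unconditioned construction carries over to the five estimators at the cost of a constant factor.

\section{Summary}

We have extended the joint stochastic representation of \cite{BDPT} from independent normal returns with $n>p$ to the conditionally matrix-normal model \eqref{model} with any $n\ge3$ and $p\ge2$. The new representation is longer than the normal one, and Proposition \ref{lower} shows that the number of parameters must grow with $n$. Under (A1) it needs only a bounded mean number of random directions.

The exact results hold at every ratio $p/n$, but the bound on the number of trials excludes the limits $0$, $1$ and $\infty$. The operation count refers to exact arithmetic; numerical stability has not been studied and no simulations are reported. Volatility with feedback and asset-specific dynamics lie outside the model.

\appendix
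\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}

For a subspace $\cU$ with orthonormal basis matrix $H$, put $D_A(\cU)=\det(H^\top AH)$. For $d=\ell+q$ let
\[
\beta_j(\ell,q)=\prod_{i=0}^{j-1}\frac{(\ell+2i)!\,(q+2i)!}{(2i)!\,(d+2i)!}.
\]
The first lemma collects classical facts on zonal polynomials of rectangular shape; see also \cite{Mat}.

\begin{lemma}\label{zonal}
Let $A$ be positive definite of order $d=\ell+q$ with $\ell,q\ge0$, let $\cU$ be a uniform $\ell$-dimensional subspace, and let $j\ge1$. Then
\[
\Ex D_A(\cU)^j=\beta_j(\ell,q)P_{j,\ell}(A),\qquad 0<P_{j,\ell}(A)\le\sigma_\ell(A)^j .
\]
\end{lemma}

\begin{proof}
We use Dyson's identity $\CT\prod_{i\ne i'}(1-z_i/z_{i'})^2=(2j)!/2^j$ \cite{FW} and three facts on the monic Jack polynomials $P^{(a)}_\lambda$ \cite[Sections VI.5, VI.10, VII.3]{Mac}:
\begin{itemize}
\item $\Ex D_A(\cU)^j$ is a constant multiple of the zonal polynomial $P^{(2)}_{(j^\ell)}(A)$;
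\item $\prod_{i=1}^j\det(I+z_iA)=\sum_\lambda P^{(2)}_\lambda(A)P^{(1/2)}_{\lambda'}(z)$, where $\lambda'$ is the conjugate partition;
\item the $P^{(1/2)}_\lambda(z)$ are orthogonal on the unit torus for the weight $\prod_{i\ne i'}(1-z_i/z_{i'})^2$, and $P^{(1/2)}_{(\ell^j)}(z)=\prod_iz_i^\ell$.
\end{itemize}
The last two facts and Dyson's identity show that \eqref{P} equals $P^{(2)}_{(j^\ell)}(A)$.

Let $G$ be a $d\times\ell$ standard normal matrix, and let $G_I$ consist of its rows in $I$. The polar decomposition gives
\[
\Ex\det(G^\top AG)^j=\Ex D_A(\cU)^j\;\Ex\det(G^\top G)^j,\qquad
\Ex\det(G^\top G)^j=\prod_{i=0}^{j-1}\frac{(d+2i)!}{(q+2i)!}.
\]
So $\Ex\det(G^\top AG)^j$ is proportional to $P_{j,\ell}(A)$. At a coordinate projector of rank $\ell$, the monic polynomial $P_{j,\ell}$ equals one. Hence
\[
P_{j,\ell}(A)=\Ex\det(G^\top AG)^j\big/\,\Ex\det(G_{\{1,\dots,\ell\}})^{2j},
\]
and the denominator is $\prod_{i<j}(\ell+2i)!/(2i)!$. This proves the identity and the positivity. For $A=\diag(a_i)$, the Cauchy--Binet formula gives $\det(G^\top AG)=\sum_{|I|=\ell}\det(G_I)^2\prod_{i\in I}a_i$. Minkowski's inequality in $L^j$ now yields the upper bound.
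\end{proof}

Let $\cH,A,\ell,q$ be as in the definition of a step, and let $\dim\cU=\ell$. Every $y$ has a unique decomposition
\begin{equation}\label{dec}
y=Ax+x^\perp,\qquad x\in\cU,\quad x^\perp\in\cU^\perp,
\end{equation}
and $x$ maximises $y^\top x-\frac12x^\top Ax$ over $\cU$. If $y\ne0$ and $\cU$ is uniform, both parts are almost surely nonzero. We then write $x=au$ and $x^\perp=bf$ with $a,b>0$ and unit vectors $u,f$. We define $\alpha$, $\cH'$ and $A'$ as in \eqref{red}, and put $\cU'=\cU\cap u^\perp\subset\cH'$. Schur's determinant formula gives
\begin{equation}\label{schur}
D_A(\cU)=\alpha D_{A'}(\cU').
\end{equation}
Let $\mathsf P_j(A,\ell)$ be the law with density proportional to $D_A(\cU)^j$ relative to the uniform law. Write $\kappa=\sqrt{\ell/d}$, $\varsigma=\sqrt{q/d}$, $\omega_i=2\pi^{i/2}/\Gamma(i/2)$ and
\[
\gamma_{\ell,q}=\frac{\omega_\ell\,\omega_q}{\omega_{d-1}\,\kappa^{\ell-1}\varsigma^{q-1}} .
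\]

\begin{lemma}\label{step}
Fix $y\ne0$ and $j\ge0$, and let $\cU\sim\mathsf P_j(A,\ell)$. The pair $(u,f)$ from \eqref{dec} has the same law as the pair obtained from \eqref{cone} when $z$ has density proportional to $\psi_j$ on the unit sphere. Given $(u,f)$, the subspace $\cU'$ has law $\mathsf P_{j+1}(A',\ell-1)$. Moreover, for uniform $z$,
\begin{equation}\label{mean}
\frac1{\Ex\psi_j(z)}\le\gamma_{\ell,q}\,\beta_{j+1}(\ell-1,q-1)\binom d\ell^{j}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for uniform $\cU$, uniform $z$ and continuous $\phi$,
\begin{equation}\label{id}
\Ex\,\phi(u,f,\cU')=\gamma_{\ell,q}\,\Ex\Big[1_{\{z\text{ admissible}\}}\frac{t^{\ell-1}D_{A'}(\cV)}{\det(I+tA')}\,\phi(u,f,\cV)\Big].
\end{equation}
On the right, $(u,f)$ comes from \eqref{cone}, and given $z$ the subspace $\cV$ is uniform of dimension $\ell-1$ in $\cH'$. We integrate both sides against $\varphi(y)\,dy$, where $\varphi$ is continuous with compact support, and claim that both integrals equal
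\begin{equation}\label{common}
\omega_\ell\omega_q\int_0^\infty\!\!\int_0^\infty a^{\ell-1}b^{q-1}\,
\Ex\big[\varphi(aAu+bf)\,\alpha D_{A'}(\cV)\,\phi(u,f,\cV)\big]\,da\,db .
\end{equation}
In \eqref{common}, $(u,f)$ is a uniform orthonormal pair, and $\cV$ is conditionally uniform in $\{u,f\}^\perp$.

\emph{Left side.} For fixed $\cU$, the linear map $(x,x^\perp)\mapsto Ax+x^\perp$ has Jacobian $D_A(\cU)$. Introduce polar coordinates in $\cU$ and in $\cU^\perp$. If $u$ and $f$ are uniform on the two unit spheres and $\cU$ is uniform, then $(u,f,\cU')$ has the rotation invariant law. Together with \eqref{schur}, this gives \eqref{common}.

\emph{Right side.} Fix $z$. A point $x$ of the cone solves \eqref{cone} if and only if $y-Ax$ lies in the polar cone and is orthogonal to $x$. If both vectors are nonzero, then $x$ is on the boundary and $y-Ax$ is an outer normal there. This means that
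\begin{equation}\label{uf}
u=\varsigma z+\kappa e,\qquad f=-\kappa z+\varsigma e
\end{equation}
for a unit vector $e\perp z$. Since the solution of \eqref{cone} is unique, $(a,b,e)\mapsto aAu+bf$ is a bijection onto the set of $y$ for which $z$ is admissible. Its derivative has the columns $Au$, $f$ and $(a\kappa A+b\varsigma I)e'$, where $e'$ runs through an orthonormal basis of $\cH'$. Expand the determinant along the column $f$ and take the Schur complement of the entry $\alpha$. The Jacobian is
\[
\alpha\det(a\kappa A'+b\varsigma I)=\alpha\,(b\varsigma)^{d-2}\det(I+tA').
\]
The sphere of vectors $e$ has measure $\omega_{d-1}$; for $d=2$ it consists of two points. If $(z,e)$ is a uniform orthonormal pair, then so is $(u,f)$. Finally,
\[
\gamma_{\ell,q}\,\omega_{d-1}\,t^{\ell-1}(b\varsigma)^{d-2}=\omega_\ell\omega_q\,a^{\ell-1}b^{q-1},
\]
and we obtain \eqref{common} again.

Thus \eqref{id} holds for almost every $y$. Its left side is continuous at every $y\ne0$ by dominated convergence. On the right, $t^{\ell-1}D_{A'}(\cV)$ is a principal minor of $tA'$ in a suitable basis, so the integrand is bounded by $\sup|\phi|$. The solution of \eqref{cone} is a metric projection of $A^{-1}y$, and so it is continuous in $y$. Admissibility means that
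\[
z^\top y>-\kappa\|y\|\quad\text{and}\quad z^\top A^{-1}y<\varsigma\|A^{-1}y\|,
\]
and equality in either relation has probability zero. Hence the right side is continuous too, and \eqref{id} holds for every $y\ne0$.

Now apply \eqref{id} to $\alpha^jD_{A'}^j\phi$. By \eqref{schur}, the left side becomes $\Ex[D_A(\cU)^j\phi]$. On the right, $\cV$ receives the weight $D_{A'}(\cV)^{j+1}$, whose conditional mean is $\beta_{j+1}(\ell-1,q-1)P_{j+1,\ell-1}(A')$ by Lemma \ref{zonal}. This proves both distributional statements. Taking $\phi=1$ gives, for uniform $\cU$,
\[
\Ex D_A(\cU)^j=\gamma_{\ell,q}\,\beta_{j+1}(\ell-1,q-1)\,\sigma_\ell(A)^j\,\Ex\psi_j(z).
\]
By Jensen's inequality the left side is at least $\{\sigma_\ell(A)/\binom d\ell\}^j$, and \eqref{mean} follows.
\end{proof}

\begin{lemma}\label{env}
For every $z$ we have $\psi_j(z)\le\bar\psi_j$.
\end{lemma}

\begin{proof}
Let $z$ be admissible, and use an orthonormal basis that begins with $u,f$. The principal minors of $A$ that contain $u$ and omit $f$ are $\alpha$ times the principal minors of $A'$. Therefore
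\begin{equation}\label{minor}
\alpha\,\sigma_{i-1}(A')\le\sigma_i(A)\qquad\text{for all }i.
\end{equation}
In the factorisation
\[
\psi_j(z)=\frac{t^{\ell-1}\sigma_{\ell-1}(A')}{\det(I+tA')}\cdot
\Big(\frac{\alpha\,\sigma_{\ell-1}(A')}{\sigma_\ell(A)}\Big)^{j}\cdot
\frac{P_{j+1,\ell-1}(A')}{\sigma_{\ell-1}(A')^{j+1}}
\]
each factor is at most one, by \eqref{minor} and Lemma \ref{zonal}. So $\psi_j\le1$.

Suppose that $\nu>3/2$. Let $a_i$ be the eigenvalues of $A$, and put $\pi_i=t_*a_i/(1+t_*a_i)$. Then $\sum\pi_i=\ell$ and $\nu=\sum\pi_i(1-\pi_i)\le\min(\ell,q)$, so $\ell,q\ge2$. We may therefore define $t_*'$ and $\nu'$ from $(A',\ell-1)$. Put
\[
\cp=\min_{x>0}x^{-\ell}\det(I+xA),\qquad \cp'=\min_{x>0}x^{-(\ell-1)}\det(I+xA').
\]
The logarithms of both objective functions are convex in $\log x$, and the minima are attained at $t_*$ and $t_*'$. Thus $\varpi=\sigma_\ell(A)/\cp$. Also $\alpha\cp'\le\cp$ by \eqref{minor}. Next,
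\begin{equation}\label{cf}
\frac{|\det(I+t_*e^{\mathrm i\vartheta}A)|}{\det(I+t_*A)}
=\prod_i\{1-2\pi_i(1-\pi_i)(1-\cos\vartheta)\}^{1/2}\le e^{-\nu(1-\cos\vartheta)},
\end{equation}
and the same holds for $A'$. Writing the constant term in \eqref{P} as an integral over $|z_i|=t_*'$, we get $P_{j+1,\ell-1}(A')\le(\cp')^{j+1}J_{j+1}(\nu')$. Since $t^{\ell-1}/\det(I+tA')\le1/\cp'$, it follows that
\[
\psi_j(z)\le\Big(\frac{\alpha\cp'}{\sigma_\ell(A)}\Big)^jJ_{j+1}(\nu')\le\varpi^{-j}J_{j+1}(\nu').
\]
As $J_{j+1}$ is decreasing, it remains to show that $\nu'\ge\nu-3/2$.

Let $n_A(x)$ be the number of eigenvalues of $A$ above $x>0$. The operator $A'$ arises from $A$ by a negative rank-one perturbation, the removal of a null direction and a compression of codimension one. Interlacing gives
\begin{equation}\label{inter}
0\le n_A(x)-n_{A'}(x)\le2 .
\end{equation}
Put $M_A(y)=\tr[e^yA(I+e^yA)^{-1}]$ for real $y$, and denote derivatives in $y$ by dots. Then $\nu=\dot M_A(\log t_*)$ and $|\ddot M_A|\le\dot M_A$. Apply the formula $\tr\phi(A)=\int_0^\infty\phi'(x)n_A(x)\,dx$, valid for $\phi(0)=0$, to $\phi(x)=e^yx/(1+e^yx)$ and to $\phi(x)=e^yx/(1+e^yx)^2$. The first function increases from $0$ to $1$. The second rises from $0$ to $1/4$ and falls back to $0$. So \eqref{inter} yields
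\[
0\le M_A-M_{A'}\le2,\qquad|\dot M_A-\dot M_{A'}|\le\tfrac12 .
\]
At $y'=\log t_*'$ we have $M_{A'}(y')=\ell-1$, and so $|M_A(y')-M_A(\log t_*)|\le1$. From $|\ddot M_A|\le\dot M_A$ we get $|\dot M_A(y')-\nu|\le1$. Hence $\nu'=\dot M_{A'}(y')\ge\nu-3/2$.
\end{proof}

\begin{lemma}\label{reg}
Let $N$ have $q<d$ independent $\mathcal N_d(0,S)$ columns, with $S$ positive definite, and let $Y$ be a fixed $d\times m$ matrix. Put $B=(N^\top N)^{-1}N^\top Y$ and $E=(Y-NB)^\top(Y-NB)$. Then $(E,B)\ed\cC(S,q,Y)$.
\end{lemma}

\begin{proof}
Write $N=S^{1/2}G$, and let $\cU$ be the orthogonal complement of the columns of $G$. It is uniform of dimension $d-q$. With $U=S^{1/2}(Y-NB)$ and $F=GB$ we have
\[
Y_0=A_0U+F,\qquad G^\top U=0,\qquad E=U^\top A_0U .
\]
So the columns of $U$ and $F$ are the two parts in \eqref{dec} of the columns of $Y_0$.

Run part (a) of the construction, but take each pair $(u,f)$ from \eqref{dec} for the current subspace $\cU_j$, where $\cU_0=\cU$ and $\cU_{j+1}=\cU_j'$. By induction and Lemma \ref{step}, the subspace $\cU_j$ has law $\mathsf P_j(A_j,\ell_j)$ given the first $j$ pairs. The next pair is therefore distributed as the pair produced by a direction with density proportional to $\psi_j$. By Lemma \ref{env}, this is the density of the accepted direction in a step of index $j$. Hence the sequence of pairs has the same law as in the construction.

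We next show that the pairs determine $U$ by formula (b). Take any $y$ with decomposition \eqref{dec}, and let $(u,f)$ be the pair of the current step. Since $u^\top y=u^\top Ax$, and since $A-Auu^\top A/\alpha$ annihilates $u$,
\[
\Pi'\big(y-Au\,u^\top y/\alpha\big)=A'\Pi'x+\Pi'x^\perp .
\]
Here $\Pi'x\in\cU'$ and $\Pi'x^\perp\perp\cU'$, so this is the decomposition \eqref{dec} of the reduced vector. By iteration, the component of a column of $U$ in the final $\cU_j$ solves the reduced problem for the corresponding column of the final $Y_j$. This component vanishes if $Y_j=0$ or $\ell_j=0$. If $q_j=0$, then $\cU_j=\cH_j$. In every case the columns of $U$ lie in the span of $H$, which is contained in $\cU$. They maximise their quadratic objectives over $\cU$, and hence over the span of $H$. This is formula (b).

It remains to find the law of $B$ given $(U,F)$. Write $F=F_0C$, where $F_0$ has $\rho$ orthonormal columns. Write $G=H_0(G^\top G)^{1/2}$, where $G^\top G\sim\mathcal W_q(d,I)$ is independent of $H_0$. The matrices $U,F,F_0,C$ are functions of $H_0$, and
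\[
B=B_*C,\qquad B_*=(G^\top G)^{-1/2}H_0^\top F_0 .
\]
By \cite[Theorem 3.2.11]{Mu}, if $W_0\sim\mathcal W_q(d,I)$ and a fixed $q\times\rho$ matrix $M$ has orthonormal columns, then $(M^\top W_0^{-1}M)^{-1}\sim\mathcal W_\rho(d-q+\rho,I)$. With $M=H_0^\top F_0$, this is the law of $(B_*^\top B_*)^{-1}$ given $H_0$. Replacing $G$ by $GO_1^\top$, with $O_1$ orthogonal, leaves $U,F,F_0,C$ unchanged and turns $B_*$ into $O_1B_*$. So $B_*(B_*^\top B_*)^{-1/2}$ is uniform and independent of $(U,F,B_*^\top B_*)$. This is part (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition on $(\Phi,\Lambda)$. The matrix $\Sigma^{1/2}(w_{GMV}/\sqrt{V_{GMV}},T_1,T_2)$ is orthogonal. Hence $Y=(Xw_{GMV},-\one_n,XT_1)$ has the law stated in the theorem. The matrix $N=XT_2$ is independent of $Y$ and has independent $\mathcal N_n(0,\Lambda)$ columns. By Lemma \ref{reg}, it suffices to prove (i)--(v) as almost sure identities for the pair $(E,B)$ from the regression of $Y$ on $N$. Since $p<n$, the matrix $(\one_n,X)$ has full column rank almost surely, and so $E$ is invertible.

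Every pair $(w,a_2)\in\R^p\times\R$ corresponds to exactly one pair $(a,b)\in\R^{h+2}\times\R^{p-1-h}$ through $w=(w_{GMV},0,T_1)a+T_2b$. Then $\one^\top w=a_1$ and
\begin{equation}\label{ls}
(n-1)w^\top\hat\Sigma w+n(\hat\mu^\top w-a_2)^2=\|Xw-a_2\one_n\|^2=\|Ya+Nb\|^2 .
\end{equation}
For fixed $a$, the minimum over $b$ is $a^\top Ea$, and it is attained at $w=\Psi a$.

First minimise \eqref{ls} subject to $a_1=1$. The left side has minimum $(n-1)\hat V_{GMV}$, attained only at $(w,a_2)=(\hat w_{GMV},\hat R_{GMV})$. The right side has minimum $1/\Omega_{11}$, attained at $a=\Omega\be_1/\Omega_{11}$. This proves (i)--(iii).

Next maximise $2a_2$ minus \eqref{ls}, subject to $a_1=0$. On the left the optimum has $a_2=\hat\mu^\top w+1/n$ and $w=\hat s\hat v/(n-1)$, with value $\hat s/(n-1)+1/n$. On the right it has $a=\Omega^*\be_2$, with value $\Omega_{22}^*$. As $\hat s>0$ almost surely, (iv) and (v) follow.
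\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
Put $d=n-1$. Let $C$ be a $d\times n$ matrix with orthonormal rows and $C\one_n=0$, and take
\[
\Lambda=\one_n\one_n^\top/n+C^\top\diag(\lambda)C,\qquad \lambda_1\ge\dots\ge\lambda_d>0 .
\]
Then $(n-1)\hat\Sigma\ed\Sigma^{1/2}G^\top\diag(\lambda)G\Sigma^{1/2}$ for a $d\times p$ standard normal matrix $G$. Let $O$ be uniform on the orthogonal group of order $d$, and let $\Delta_i$ be the $i$th leading principal minor of $O^\top\diag(\lambda)O$. Rotation invariance and the QR decomposition of $G$ give
\[
(n-1)\hat V_{GMV}/V_{GMV}\ed\xi\,\Delta_p/\Delta_{p-1},
\]
where $\xi\sim\chi^2_{n-p}$ is independent of $O$. The characteristic function of $\log\xi$ has no zeros. So the law of $\hat V_{GMV}$ determines all real moments of $\Delta_p/\Delta_{p-1}$.

We use two properties of the spherical functions
\[
\varphi_a(\lambda)=\Ex\prod_{i=1}^d(\Delta_i/\Delta_{i-1})^{a_i+i/2},\qquad a\in\R^d .
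\]
They are symmetric in $a$ \cite[Section XIV.3]{FK}. For $a_1>\dots>a_d$, the ratio $\varphi_a(\lambda)/\prod_i\lambda_i^{a_i+i/2}$ lies between two positive constants that do not depend on the ordered vector $\lambda$ \cite[Section 3]{NPP}.

Set $a_i=-i/2$ for $i\ne p$, so that $\varphi_a$ is a moment of $\Delta_p/\Delta_{p-1}$. These $d-1$ numbers cut the real line into $d$ open intervals. Choose two values $a_p\ne a_p'$ in the $i$th interval from the right. Then $\varphi_a/\varphi_{a'}$ lies between two constant multiples of $\lambda_i^{a_p-a_p'}$. Consequently there is a constant $M$ such that $\|\log\lambda-\log\tilde\lambda\|\le M$ whenever $\lambda$ and $\tilde\lambda$ give the same law.

The set of ordered vectors $\log\lambda$ contains a sphere of dimension $d-1$ and radius larger than $M$. If $N\le d-1$, the Borsuk--Ulam theorem provides two antipodal points of this sphere at which the given continuous function agrees. They give the same law, which is a contradiction.
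\end{proof}

\begin{proof}[Proof of Theorem \ref{sing}]
Condition on $(\Phi,\Lambda)$. The columns of $\Lambda^{1/2}T_2$ are orthonormal and orthogonal to those of $\Lambda^{1/2}T_0$, and $T_2^\top(\one_n,\Phi)=0$. Hence $N=X^\top T_2$ has independent $\mathcal N_p(0,\Sigma)$ columns and is independent of $X^\top T_0=(X^\top T_1,\hat\mu)$. The latter matrix has the law of $(Y_*,\mu_*)$. Put $M=(L^\top,\hat\mu,\one_p)$. By Lemma \ref{reg}, we may take $(E,B)$ from the regression of $(X^\top T_1,M)$ on $N$.

Let $X_c=(I-\one_n\one_n^\top/n)X$ and $K=(X_c^\top)^+M$. Then
\begin{equation}\label{KK}
M^\top\hat\Sigma^+M=(n-1)K^\top K .
\end{equation}
Almost surely $X_c$ has rank $n-1$. So $K$ is the unique minimiser of the Frobenius norm of $M-X^\top K$ among matrices with $\one_n^\top K=0$. Write $K=T_1C_1+T_2C_2$. For fixed $C_1$ the best choice is $C_2=B_2-B_1C_1$, and the remaining problem is solved by $C_1=E_{11}^{-1}E_{12}$. Thus $K=(K_L,k_\mu,k_1)$.

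The vectors $X_c\one_p$ and $X_c\hat\mu$ are almost surely linearly independent, because $X$ has a density and $n\ge3$. Hence $k_1\ne0$ and $k_\perp\ne0$. Substituting \eqref{KK} in the definitions of the five estimators completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weights}]
Abbreviate $V=V_{GMV}$ and $R=R_{GMV}$. In Theorem \ref{main} we have $h=1$, and we may take $T_1=\sqrt s\,v$. Since $TT^\top=Q$, we get $T_2T_2^\top=Q-svv^\top$. Moreover $Y=(\Lambda^{1/2}z_1,-\one_n,\Lambda^{1/2}z_2)C$, where
\[
C=\begin{pmatrix}\sqrt V&0&0\\-R&1&-\sqrt s\\0&0&1\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}1/\sqrt V&0&0\\R/\sqrt V&1&\sqrt s\\0&0&1\end{pmatrix}.
\]
Regression is linear in the responses, so by Lemma \ref{reg} we may take $E=C^\top E_0C$ and $B=B_0C$. Using $\Theta^*\be_1=0$, we obtain
\[
\Omega_{11}=\frac{\Theta_{11}}V,\qquad
\frac{\Omega\be_1}{\Omega_{11}}=\sqrt V\,C^{-1}a,\qquad
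\Omega^*\be_2=C^{-1}\Theta^*b,\qquad
\Psi C^{-1}=\Big(\frac{w_{GMV}}{\sqrt V},0,\sqrt s\,v\Big)-T_2B_0 .
\]
These give the three scalar formulas. Since $\chi_1=\sqrt V$, they also give
\[
\hat w_g\ed\Psi C^{-1}\chi=w_{GMV}+\sqrt s\,\chi_3v-T_2B_0\chi .
\]
The vector $\chi$ is a function of $E_0$, and the law of $B_0$ given $(E_0,G_0)$ is invariant under rotations from the left. So $-B_0\chi$ may be replaced by $(\chi^\top G_0\chi)^{1/2}z/\|z\|$ with an independent $z\sim\mathcal N_{p-2}(0,I)$. Put $\zeta=T_2z$ and note that $\zeta^\top\Sigma\zeta=\|z\|^2$. The last two formulas follow from $\mu^\top v=1$, $\mu^\top T_2=0$ and the $\Sigma$-orthogonality of $w_{GMV}$, $T_1$ and $T_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
(i) Consider the step of index $j$, and let $d,\ell,q,A$ denote its current values. Then $q/d\to c_*$. By \eqref{inter}, the eigenvalue counting functions of $A$ and $S^{-1}$ differ by at most $2j$. So (A1) gives, uniformly in $Y$ and in the earlier steps,
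\[
t_*\to1/\tau,\qquad \nu_0/\nu\to\delta,\qquad\text{where }\nu_0=\ell q/d .
\]
In particular $\nu\to\infty$. The number of trials is geometric with mean $\bar\psi_j/\Ex\psi_j$.

The number $\varpi$ is the probability that a sum of independent Bernoulli$(\pi_i)$ variables equals its mean. Fourier inversion, the central limit theorem and the domination \eqref{cf} give $\varpi\sim(2\pi\nu)^{-1/2}$. In \eqref{J}, substitute $\vartheta=x/\sqrt\nu$, and use dominated convergence together with Mehta's integral \cite{FW},
\[
\int_{\R^j}e^{-\|x\|^2/2}\prod_{i<i'}(x_i-x_{i'})^4\,dx=(2\pi)^{j/2}\prod_{i=1}^j\frac{(2i)!}2 .
\]
This gives $J_j(\nu)\sim(2\pi\nu)^{-j/2}\nu^{-j(j-1)}\prod_{i=1}^{j-1}(2i)!$, and therefore
\begin{equation}\label{as1}
\bar\psi_j\sim(2\pi\nu)^{-1/2}\,\nu^{-j(j+1)}\prod_{i=1}^j(2i)! .
\end{equation}
By Stirling's formula,
\[
\gamma_{\ell,q}\sim\sqrt2\,\kappa^{-2(\ell-1)}\varsigma^{-2(q-1)},\qquad
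\binom{d-2}{\ell-1}\kappa^{2(\ell-1)}\varsigma^{2(q-1)}\sim(2\pi\nu_0)^{-1/2}.
\]
Hence the right side of \eqref{mean} is
\begin{equation}\label{as2}
\frac{\gamma_{\ell,q}}{\binom{d-2}{\ell-1}}\prod_{i=1}^j
\frac{(\ell+2i-1)!\,(q+2i-1)!\,d!}{(2i)!\,\ell!\,q!\,(d+2i-2)!}
\sim\sqrt{4\pi\nu_0}\;\prod_{i=1}^j\frac{d\,\nu_0^{2i-1}}{(2i)!}.
\end{equation}
The product of \eqref{as1} and \eqref{as2} is asymptotic to $\sqrt2\,(\nu_0/\nu)^{j(j+1)+1/2}(d/\nu_0)^j$, which tends to $N_j$. There are boundedly many steps. The input, each trial and part (c) of the construction use $O(n)$ variables each.

(ii) Work in an eigenbasis of $S$. For $c<1$ this is the coordinate basis, and for $c>1$ it is computed once. Extended by zero to the whole space, every operator $A_j$ or $A'$ has the form $A_0+G_1G_2^\top$, where $A_0$ is diagonal and $G_1,G_2$ have boundedly many columns. Products with these operators and linear systems in them cost $O(n)$ operations, by the Woodbury formula.

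Admissibility is decided by the two inequalities in the proof of Lemma \ref{step}. For admissible $z$, relation \eqref{uf} with $\lambda=b/\kappa$ shows that the solution of \eqref{cone} is
\[
x=(A+t^{-1}I)^{-1}(y+\lambda z),\qquad\text{where}\quad z^\top x=\varsigma^2t\lambda,\quad\|x\|=\varsigma t\lambda .
\]
Conversely, a positive solution $(t,\lambda)$ of these two equations satisfies the optimality conditions, so it is unique. The number $t_*$ solves one scalar equation.

To evaluate $\psi_j$ and $\varpi$ we need the coefficients of polynomials of the form
\[
\det(I+xA_0)\,\det\big(I+xG_2^\top(I+xA_0)^{-1}G_1\big).
\]
The second determinant has bounded order, and its entries are sums of $O(n)$ simple fractions. Adding these fractions along a binary tree with fast polynomial multiplication takes $O(n\log^2n)$ operations \cite[Chapters 8--10]{GG}. The boundedly many polynomial products and exact divisions that remain take $O(n\log n)$ operations.

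For large $n$ the final $q_j$ is positive, so $H$ has at most $m$ columns, and parts (b) and (c) cost $O(n)$. For $c<1$ the matrix $LT$ is computed in advance. For $c>1$ the matrix $\Lambda^{1/2}T$ can be taken as the last $n-1$ columns of the orthogonal factor in a Householder decomposition of $\Lambda^{-1/2}(\one_n,\Lambda\one_n,\Phi)$, with dependent columns deleted. It is then applied to a vector in $O(n)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dom}]
Given the past, the accepted direction in step $j$ has density $\psi_j/\Ex\psi_j\le\bar\psi_j/\Ex\psi_j\le N_j+o(1)$ relative to the uniform law. This density vanishes at directions that are not admissible. Multiply these bounds over the at most $m$ steps and use $N_j\ge1$.
\end{proof}

\end{document}
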